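# Calibrating Sliced $f$-Divergences: Sharp Contraction under Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of an $f$-divergence can survive slicing. If the reference measure is uniform on an isotropic convex body in $\mathbb R^d$, we prove that a random $k$-dimensional projection retains on average at most a fraction $Ck/d$ of the $\chi^2$-divergence of any other distribution. The constant $C$ is universal, and the order $k/d$ is attained for every body and every $k$. For the Kullback–Leibler divergence, the same law holds if and only if the body is subgaussian. For anisotropic references, the effective rank $r$ of the covariance replaces the dimension: for every log-concave reference, the sliced rank-statistic $\chi^2$-divergence has contraction coefficient of exact order $1/r$ at all resolutions $K_0\le K\le e^{cr}$. This statement is false at infinite resolution. The main new tool is a dimension-free Hardy inequality for the depth of a point in random shadows of a convex body.

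## 1 Introduction

Slicing compares two high-dimensional distributions by averaging a discrepancy over random low-dimensional projections (Nadjahi et al., 2020). It is attractive for $f$-divergences, which are hard to estimate in $\mathbb R^d$ but can be approximated on the line by counting ranks. To interpret a sliced value, however, one has to know its scale relative to the full divergence.

Stein & de Frutos (2026) introduced sliced rank-statistic $f$-divergences and bounded them by the full divergence, with no dimensional factor. In their experiments, they multiply the sliced value by $d$. This nearly recovers the full divergence in some benchmarks and misses it in others, and they ask for dimension-dependent guarantees and for a calibration that accounts for anisotropy. Behind this is a question about random projections: *does slicing always lose a factor of the dimension?*

For a standard Gaussian reference it does, by the entropic Brascamp–Lieb inequality (Carlen & Cordero-Erausquin, 2009). Related inequalities hold on the sphere (Carlen et al., 2004) and for measures that split along the subspaces involved (Courtade, 2024). These results use symmetry or independence. For log-concave references, Klartag & Ordentlich (2024) study contraction under additive Gaussian noise. A projection adds no noise, and a single random projection almost surely separates any two given points.

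Two other lines of work come close. Central limit theorems for projections (Diaconis & Freedman, 1984; Klartag, 2007), and their application to sliced mutual information (Goldfeld et al., 2022), compare each marginal with a Gaussian. Their errors are additive and do not vanish as the two distributions approach each other. Analyses of hit-and-run (Ascolani et al., 2024; Kook & Vempala, 2026) give multiplicative bounds. They show that the retained fraction stays away from one, whereas here it has to be shown to be small.

In this paper, we answer the question for the $\chi^2$- and Kullback–Leibler (KL) divergences on all convex bodies, and for the rank-statistic $\chi^2$-divergence on all log-concave references.

### 1.1 Contributions

- We prove that $k$-dimensional slicing has $\chi^2$ contraction coefficient of exact order $k/d$ on every isotropic convex body (Theorem 2.2). To our knowledge, this is new even for $k=1$.
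- We show that KL obeys the same law precisely on subgaussian bodies (Theorem 2.4).
- We identify the effective rank as the calibration factor of the sliced rank-statistic $\chi^2$-divergence (Theorem 3.2), and show that finite resolution is essential (Example 3.3).

The proofs use the recent solutions of the hyperplane and Kannan–Lovász–Simonovits (KLS) conjectures. These and the other cited tools are stated in Appendix A.

**Notation.** Positive constants $c,C$ may change from line to line and are universal unless stated otherwise. Log-concave measures are assumed to have a density. A measure is isotropic if it has mean zero and covariance $I$, and a convex body is isotropic if its uniform measure is. For a subspace $E$, we write $P_E$ for the orthogonal projection and $\mu_E=(P_E)_\#\mu$. For a function $\psi$, we put $\psi_E(y)=\int_{y+E^\perp}\psi$. Conditional expectation given $P_EX$, where $X\sim\nu$, is denoted by $\Pi_E$, and $\|\cdot\|_p$ is the norm of $L^p(\nu)$. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ the Hilbert–Schmidt norm. For sets, $|\cdot|$ is volume, and $B_R$ is the centered open ball of radius $R$.

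## 2 Contraction of Sliced $f$-Divergences on Convex Bodies

For $\mu\ll\nu$, let $D_{f,\nu}(\mu)=\int f(d\mu/d\nu)\,d\nu$. We write $\chi^2(\mu\|\nu)$ for $f(t)=(t-1)^2$ and $\mathrm{KL}(\mu\|\nu)$ for $f(t)=t\log t$.

**Definition 2.1.** Let $E$ be a uniformly random $k$-dimensional subspace of $\mathbb R^d$. The *slicing coefficient* of $\nu$ is
$$\eta_{f,k}(\nu)=\sup_{0<D_{f,\nu}(\mu)<\infty}\frac{\mathbb E\,D_{f,\nu_E}(\mu_E)}{D_{f,\nu}(\mu)}.$$

For $k=1$, the numerator is the usual sliced $f$-divergence. Thus $1/\eta_{f,k}$ is the largest factor by which one can multiply the sliced divergence and always retain a lower bound on the full one. Data processing gives $\eta_{f,k}\le1$.

**Theorem 2.2 (Sharp $\chi^2$ contraction).** *Let $\nu$ be uniform on an isotropic convex body in $\mathbb R^d$. Then*
$$\frac kd\le\eta_{\chi^2,k}(\nu)\le C\,\frac kd,\qquad 1\le k\le d.$$

*Proof.* See Appendices B.1–B.4. ∎

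The argument projects twice. A first projection, to dimension $d/4$, smooths the density at every point that lands deep inside the shadow of the body. Averaging over the second projection then gains a factor $k/d$ by integration by parts. Points near sharp corners need not land deep inside the shadow, and they are controlled by a Hardy inequality.

**Remark 2.3 (Noiseless measurements).** The upper bound says that
$$\mathbb E\operatorname{Var}\big(\mathbb E[g(X)\mid P_EX]\big)\le C\frac kd\operatorname{Var}g(X)\qquad\text{for all }g\in L^2(\nu).$$
Hence $o(d)$ exact random linear measurements explain a vanishing fraction of the variance of any fixed function of $X$. For $k=1$, the dual inequality applied to the functions $(s\cdot x)^2$ gives $\operatorname{Var}|X|^2\le Cd$. The theorem therefore contains the thin-shell bound for convex bodies (Klartag & Lehec, 2025b).

For KL, the answer depends on the body.

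**Theorem 2.4 (KL contraction characterizes subgaussian bodies).** *Let $\nu$ be uniform on an isotropic convex body in $\mathbb R^d$. The following are equivalent, in the sense that each implies the others with constants that depend only on its own constant.*

1. *$\nu(|s\cdot x|\ge t)\le2e^{-t^2/A_1}$ for all unit vectors $s$ and all $t>0$.*
2. *$\nu$ satisfies a logarithmic Sobolev inequality with constant $A_2$.*
3. *$\eta_{\mathrm{KL},k}(\nu)\le A_3k/d$ for all $k$.*
4. *$\eta_{\mathrm{KL},1}(\nu)\le A_4/d$.*

*Proof.* The implication $1\Rightarrow2$ is the theorem of OpenAI (2026), which we use nowhere else. The implication $3\Rightarrow4$ is trivial. We prove $2\Rightarrow3$ and $4\Rightarrow1$ in Appendix B.5. ∎

**Example 2.5 (Cubes and simplices).** Linearization gives $\eta_{\mathrm{KL},k}\ge\eta_{\chi^2,k}$, so both coefficients of the cube have order $k/d$. The isotropic simplex has vertices at distance of order $d$ from the origin. By (B.12), it has $\eta_{\mathrm{KL},1}\ge c/\sqrt d$, although $\eta_{\chi^2,1}\le C/d$.

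**Example 2.6 (Other entropy functions).** Suppose that $d\mu/d\nu\le M$ and that
$$a(t-1)^2\le f(t)-f'(1)(t-1)\le b(t-1)^2\quad\text{on }[0,M].$$
Then Theorem 2.2 gives $\mathbb E D_{f,\nu_E}(\mu_E)\le C(b/a)(k/d)D_{f,\nu}(\mu)$. This covers KL, Jensen–Shannon and squared Hellinger. For the last two, some restriction on $\mu$ is necessary. If $\mu$ is $\nu$ conditioned on a shrinking ball, the sliced and full divergences tend to the same maximal value.

## 3 Sliced Rank-Statistic Divergences for Anisotropic References

We now let $\nu$ be any log-concave measure, with covariance $\Sigma$ and *effective rank* $r=\operatorname{tr}\Sigma/\|\Sigma\|\in[1,d]$.

**Theorem 3.1 (Contraction by the effective rank).** *We have $\eta_{\chi^2,k}(\nu)\ge k/(3k+r)$. For every $\mu\ll\nu$, with $g=d\mu/d\nu-1$,*
$$\mathbb E\,\chi^2(\mu_E\|\nu_E)\le C\frac kr\,\chi^2(\mu\|\nu)+Ce^{-cr}\|g\|_4^2 .$$

*Proof.* See Appendix B.6. ∎

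Rank statistics remove the need for a fourth moment. Let $s$ be uniform on the sphere, let $\mu_s,\nu_s$ be the laws of $s\cdot x$, and let $R_{\nu_s}$ be the CDF of $\nu_s$. With $b_{j,K}(u)=\binom Kj u^j(1-u)^{K-j}$, the divergence of Stein & de Frutos (2026) is
$$\mathbf D^{(K)}_{f,\nu}(\mu)=\mathbb E\,\frac1{K+1}\sum_{j=0}^Kf\Big((K+1)\int b_{j,K}\circ R_{\nu_s}\,d\mu_s\Big).$$

**Theorem 3.2 (Calibration of the rank-statistic divergence).** *There are universal constants $c,C,K_0$ such that, for every log-concave $\nu$,*
$$\frac cr\le\sup_{0<\chi^2(\mu\|\nu)<\infty}\frac{\mathbf D^{(K)}_{\chi^2,\nu}(\mu)}{\chi^2(\mu\|\nu)}\le\frac Cr .$$
*The upper bound holds for all $K\le e^{cr}$ and the lower bound for all $K\ge K_0$.*

*Proof.* See Appendix B.7. ∎

In this range, $r\,\mathbf D^{(K)}_{\chi^2,\nu}(\mu)$ is a lower bound on $\chi^2(\mu\|\nu)$ up to a universal constant. Multiplying by $d$ can instead overshoot by a factor of order $d/r$.

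**Example 3.3 (Failure at infinite resolution).** For every $d\ge2$, the supremum of $\eta_{\chi^2,1}$ over isotropic log-concave measures is $1$.

To see this, give the cone $\{0<x_1<L,\ \max_{i\ge2}|x_i|<1-x_1/L\}$ a density proportional to $e^{-x_1}$. Its covariance is diagonal and tends to $\operatorname{diag}(1,\frac13,\dots,\frac13)$ as $L\to\infty$. Let $\nu$ be its isotropic rescaling. The variable $Y=L-x_1$ has density proportional to $y^{d-1}e^y$ on $(0,L)$. Put $\mu=\nu(\cdot\mid Y<1)$, so that $\chi^2(\mu\|\nu)=1/\nu(Y<1)-1$.

For a fixed direction $s$ with $s_1\neq0$, an affine function of the projection equals $Y(1+O(1/L))$ throughout the cone. Hence
$$\chi^2(\mu_s\|\nu_s)\ge\frac1{\nu(Y<1+O(1/L))}-1=(1-o(1))\,\chi^2(\mu\|\nu),$$
and Fatou's lemma gives the claim. In particular, the last term in Theorem 3.1 cannot be dropped.

## 4 Conclusions, Future Work, and Limitations

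Multiplying a sliced divergence by the dimension gives a lower bound, up to a constant, for $\chi^2$ on all isotropic convex bodies and for KL exactly on the subgaussian ones. For the rank-statistic $\chi^2$-divergence, the effective rank plays this role for every log-concave reference.

The guarantees are necessarily one-sided. For $k<d$, perturbations of $\nu$ by $\cos(jx_1)$ retain a vanishing fraction of their $\chi^2$-divergence as $j\to\infty$, by the Riemann–Lebesgue lemma on the fibers. Our results concern population quantities, and the constants are not explicit. The best constant in Theorem 2.2 and the best dependence of $A_3$ on $A_1$ remain open.

# Appendix

Appendix A collects the results we cite, and Appendix B contains the proofs.

## A Well-known results

**Lemma A.1 (Log-concave measures).** *Let $\nu$ be log-concave on $\mathbb R^d$, with density $\rho=e^{-V}$ and covariance $\Sigma$, and let $\varphi$ be Lipschitz.*

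1. *(KLS) $\operatorname{Var}_\nu\varphi\le C\|\Sigma\|\,\|\nabla\varphi\|_2^2$.*
2. *(Hyperplane theorem) $\sup\rho\le C^d(\det\Sigma)^{-1/2}$.*
3. *If $\int\nabla\varphi\,d\nu=0$, then $(\operatorname{Var}_\nu\varphi)^{1/2}\le\sup\int\nabla\varphi\cdot v\,d\nu$, where $v$ ranges over locally Lipschitz vector fields in $L^2(\nu)$ with $\|\nabla v\|_2\le1$.*
4. *(HWI) If $\nu$ has bounded support and $\mu_0=\varphi^2\nu$ and $\mu_1\ll\nu$ are probability measures, then $\mathrm{KL}(\mu_0\|\nu)-\mathrm{KL}(\mu_1\|\nu)\le2W_2(\mu_0,\mu_1)\|\nabla\varphi\|_2$.*
5. *$\int e^{(V-\inf V)/2}d\nu\le2^d$. Every affine function $Y$ with mean $0$ and variance $1$ satisfies $\log\mathbb Ee^{tY}\le Ct^2$ for $|t|\le c$.*
6. *The following are equivalent, with dimension-free dependence between the constants: a logarithmic Sobolev inequality; the transport inequality $W_2^2(\cdot,\nu)\le A\,\mathrm{KL}(\cdot\|\nu)$; and the concentration bound $\nu(\operatorname{dist}(\cdot,S)\ge t)\le A'e^{-t^2/A'}$ for all $S$ with $\nu(S)\ge\frac12$.*

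*Proof.* Part 1 is Theorem 1.1 of Bizeul et al. (2026), who build on a criterion of Song and Zhang; see also Balasubramanian & Kasiviswanathan (2026). Part 2 is due to Klartag & Lehec (2025a). Part 3 is Proposition 10 of Barthe & Klartag (2019). For part 4, see Otto & Villani (2000) and Ambrosio et al. (2008, Secs. 9.4 and 10.4). Part 5 follows by integrating $\rho(\frac{x+x_0}2)\ge\sqrt{\rho(x)\rho(x_0)}$ and from Borell's lemma. For part 6, see Otto & Villani (2000) and Milman (2010). ∎

**Lemma A.2 (Random subspaces).** *Let $E\subset\mathbb R^n$ be uniform of dimension $k<n$.*

1. *For a unit vector $\theta$, we have $P_E\theta=\beta\theta+\sqrt{\beta(1-\beta)}\,\omega$, where $\beta\sim\operatorname{Beta}(\frac k2,\frac{n-k}2)$ and $\omega$ is an independent uniform unit vector in $\theta^\perp$. Moreover, $\mathbb E\beta=k/n$, $\mathbb E\beta^2\le3k^2/n^2$, and $\mathbb P(\beta\ge k/n+t)\le2e^{-cnt^2}$.*
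2. *For every matrix $M$, $\mathbb E\big(\operatorname{tr}[(P_E-\frac knI)M]\big)^2\le2k|M|^2/n^2$.*
3. *Let $\Sigma\succeq0$ have $\|\Sigma\|=1$ and $\operatorname{tr}\Sigma=r$, and let $k\le cr$. With probability at least $1-Ce^{-cr}$, the compression of $\Sigma$ to $E$ has its spectrum in $[r/4n,4r/n]$.*

*Proof.* Part 1 is standard. In part 2, $P_E-\frac knI$ is a rotation-invariant random element of the irreducible space of traceless symmetric matrices. This space has dimension $(n-1)(n+2)/2\ge n^2/2$, and $|P_E-\frac knI|^2\le k$, so Schur's lemma applies. For part 3, realize $E$ as the range of a standard Gaussian $n\times k$ matrix $\Gamma$. Bernstein's inequality on a net gives $\frac r2I\preceq\Gamma^\top\Sigma\Gamma\preceq2rI$ and $\frac n2I\preceq\Gamma^\top\Gamma\preceq2nI$ with the stated probability. ∎

**Lemma A.3 (Brenier maps; Cordero-Erausquin & Figalli, 2019).** *The monotone gradient map between two positive, locally Hölder probability densities on $\mathbb R^n$ is a $C^1$ diffeomorphism with positive definite Jacobian.*

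## B Proofs of theorems

If $\mu=(1+g)\nu$, then $\chi^2(\mu_E\|\nu_E)=\|\Pi_Eg\|_2^2$. By scaling and density of bounded functions,
$$\eta_{\chi^2,k}(\nu)=\sup\Big\{\mathbb E\|\Pi_Eg\|_2^2:\ \textstyle\int g\,d\nu=0,\ \|g\|_2=1\Big\}.\tag{B.1}$$
For isotropic $\nu$, take $g(x)=e\cdot x$ with $|e|=1$. Testing against $P_Ee\cdot x$ gives $\|\Pi_Eg\|_2^2\ge|P_Ee|^2$, which proves the lower bound in Theorem 2.2.

### B.1 Regular measures and the depth function

Call a log-concave measure on $\mathbb R^d$ *$N$-regular*, where $N\ge d$, if its density $\rho$ is positive exactly on a bounded open convex set $\Omega$ and
$$\rho((1-t)x+tp)\ge(1-t)^{N-d}\rho(x),\qquad x\in\Omega,\ p\in\overline\Omega,\ 0\le t<1.\tag{B.2}$$
If $\log\rho$ has oscillation at most $M$ on $\Omega$, then (B.2) holds with $N=d+M$. In particular, uniform measures are $d$-regular. We prove the following form of Theorem 2.2.

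**Proposition B.1.** *Let $A\ge1$, and let $\nu$ be $Ad$-regular on $\mathbb R^d$ with $A^{-1}I\preceq\Sigma\preceq AI$. Then $\eta_{\chi^2,k}(\nu)\le C_Ak/d$.*

Throughout Appendices B.1–B.4, constants may depend on $A$. We center $\nu$ and put $n=\lfloor d/4\rfloor$. Since $\eta_{\chi^2,k}\le1$, we may assume that $d$ is large and $k\le n/2$.

**Duality.** Let $h(E,y)$ be smooth and compactly supported, and write $h^E(x)=h(E,P_Ex)$. Such functions are dense in $L^2$ of the law of $(E,P_EX)$, and $\mathbb E\int h^E\,\Pi_Eg\,d\nu=\int g\,\mathbb Eh^E\,d\nu$. It therefore suffices to prove
$$\operatorname{Var}_\nu(\mathbb Eh^E)\le C\frac kd\,\mathbb E\|h^E\|_2^2.\tag{B.3}$$

**Smoothing.** The convolution of an $N$-regular and an $N'$-regular measure is $(N+N')$-regular, as one sees by substituting $w=(1-t)u+tp$ in the convolution integral. The density proportional to $(\kappa^2-|x|^2)_+^2$ is $(d+2)$-regular, and (B.3) passes to weak limits. After increasing $A$, we may thus assume that $\rho\in C^1(\mathbb R^d)$ and that $\overline\Omega$ is a union of closed balls of some radius $\kappa>0$. No constant below depends on $\kappa$.

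**Diameter.** By (B.2), $\nu((1-t)S+tp)\ge(1-t)^N\nu(S)$ for $S\subset\Omega$. Take $t=1/(2N)$ and $S=\Omega\cap\{\theta\cdot x\ge-2\sqrt A\}$ with $|\theta|=1$. Chebyshev's inequality gives $\nu(S)\ge\frac34$, so $\nu(\theta\cdot x\ge t\,\theta\cdot p-2\sqrt A)\ge\frac38$. A second application of Chebyshev's inequality forces $t\,\theta\cdot p\le4\sqrt A$. Hence
$$\operatorname{diam}\Omega\le Cd.\tag{B.4}$$

**Depth.** Let $F$ be a uniform $n$-dimensional subspace. Fix $\varepsilon\in(0,\frac1{16}]$, to be chosen in Lemma B.3 depending only on $A$. For $x\in\overline\Omega$, define
$$\delta_F(x)=\min_{\xi\in F,\,|\xi|=1}\ \max_{p\in\overline\Omega}\big\{\xi\cdot(p-x)-\varepsilon|p-x|\big\},$$
$$\delta(x)=\inf\{a:\mathbb P(\delta_F(x)\le a)\ge1/d\}.$$
Both functions are nonnegative and $2$-Lipschitz, and
$$\mathbb P(\delta_F(x)<\delta(x))\le1/d\le\mathbb P(\delta_F(x)\le\delta(x)).\tag{B.5}$$
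If $x\in\overline B(x_0,\kappa)\subset\overline\Omega$, the choice $p=x_0+\kappa\xi$ gives $\delta_F(x)\ge\frac78\kappa-|P_F(x-x_0)|$. By Lemma A.2(1), $\delta\ge\kappa/8$ for large $d$.

We use the finite partition of unity $\zeta_j=(1-|\log_2\delta-j|)_+$, $j\in\mathbb Z$. On the support of $\zeta_j$, we have $2^{j-1}\le\delta\le2^{j+1}$. Moreover, $\frac12\le\sum_j\zeta_j^2\le1$ and $\sum_j|\nabla\zeta_j|\le6/\delta$.

### B.2 A Hardy inequality for the depth

We first show that few points project close to the boundary of a random shadow. The proof uses the parametrization of monotone sets due to Minty (1962).

**Lemma B.2 (Thinness).** *Let $\Omega'$ be an open convex subset of a ball $B\subset\mathbb R^d$ of radius $R$, and let $F$ be uniform of dimension at most $d/4$. For $0<a<1$,*
$$\int_{\Omega'}\mathbb P\big(\operatorname{dist}(P_Fx,\partial P_F\Omega')\le aR\big)\,dx\le(1728a)^{d/4}|B|.$$

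*Proof.* Assume that $B$ is the unit ball, and put $q(x,\xi)=\sup_{p\in\Omega'}\xi\cdot(p-x)$. The distance in the statement is the minimum of $q(x,\cdot)$ over the unit sphere of $F$. The function $q(x,\cdot)$ is $2$-Lipschitz and positively homogeneous.

Take an $a$-net of the unit sphere of a fixed subspace, with at most $(3/a)^{d/4}$ points, and rotate it at random. Each net point is then uniform on the sphere. By a union bound and homogeneity, the integral is at most $(3/a)^{d/4}|\Gamma|/|B|$, where
$$\Gamma=\{(x,\xi)\in\Omega'\times B:q(x,\xi)\le3a\}.$$

Any two points of $\Gamma$ satisfy $(x-x')\cdot(\xi-\xi')\ge-6a$. If also $x+\xi=x'+\xi'$, then $|x-x'|^2\le6a$. Integrating in the coordinates $(x,x+\xi)$ gives $|\Gamma|\le2^d(6a)^{d/2}|B|^2$. ∎

**Lemma B.3 (Hardy inequality).** *If $\varepsilon$ is small enough, then every Lipschitz $\varphi$ satisfies*
$$d\int\frac{\varphi^2}{\delta^2}\,d\nu\le C\int(\varphi^2+|\nabla\varphi|^2)\,d\nu.$$

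*Proof.* Put $R=\sqrt{2Ad}$. We first show that
$$d\,\|\varphi\|_2^2\le Ca^2\|\nabla\varphi\|_2^2\quad\text{if }\varphi=0\text{ outside }S=\{\delta\le a\}\text{ and }a\le\varepsilon R.\tag{B.6}$$

Write $a=\varepsilon tR$ with $t\le1$, and let $B$ be any ball of radius $tR$. If $x\in\Omega\cap B$ and $\delta_F(x)\le a$, then some unit $\xi\in F$ satisfies $\xi\cdot(p-x)\le3\varepsilon tR$ for all $p\in\Omega\cap B$. Lemma B.2 and (B.5) give
$$|S\cap B|\le d\,(C\varepsilon)^{d/4}\,t^d|B_R|.$$

Normalize $\|\varphi\|_2=1$. Let $X\sim\mu_0=\varphi^2\nu$ and $Y\sim\nu(\cdot\mid B_R)$ be independent, and write $\mathcal H$ for differential entropy. Since $\nu(B_R)\ge\frac12$, parts 2 and 5 of Lemma A.1 give
$$\mathcal H(Y)\ge\log|B_R|-Cd,\qquad\mathbb EV(Y)\le\inf V+Cd.$$
Given $X+tY$, the point $X$ lies in the intersection of $S$ with a ball of radius $tR$. Therefore
$$\mathcal H(X+tY)=\mathcal H(X)+\mathcal H(tY)-\mathcal H(X\mid X+tY)\ge\mathcal H(X)+\frac d4\log\frac1\varepsilon-Cd.$$

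Let $\mu_1$ be the law of $X'=(X+tY)/(1+t)$. By convexity, $\mathbb EV(X')\le\mathbb EV(X)+Cd$. It follows that
$$\mathrm{KL}(\mu_0\|\nu)-\mathrm{KL}(\mu_1\|\nu)\ge\frac d4\log\frac1\varepsilon-Cd,$$
where $C$ does not depend on $\varepsilon$. Fix $\varepsilon$ so that the right side is at least $d$. By (B.4), $W_2(\mu_0,\mu_1)\le Ctd$. The HWI inequality now gives $1\le Ct\|\nabla\varphi\|_2$, which is (B.6).

For general $\varphi$, apply (B.6) to $\zeta_j\varphi$ whenever $2^{j+1}\le\varepsilon R$. On the supports of the remaining $\zeta_j$, we have $\delta\ge c\sqrt d$. Summing over $j$ yields
$$d\int\frac{\varphi^2}{\delta^2}\,d\nu\le C\int(\varphi^2+|\nabla\varphi|^2)\,d\nu+C\int\frac{\varphi^2}{\delta^2}\,d\nu.$$
The last integral is finite and is absorbed when $d$ is large. ∎

### B.3 Smoothing by projection

**Lemma B.4.** *Fix $F$, and let $\varphi$ be Lipschitz and vanish on $\{\delta_F<\delta/2\}$. Then, almost everywhere on $F$,*
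$$|\nabla(\varphi\rho)_F|\le C\Big(\Big(\frac d\delta|\varphi|+|\nabla\varphi|\Big)\rho\Big)_F.$$

*Proof.* We show that if $\varphi$ vanishes on $\{\delta_F<a\}$ for a constant $a>0$, then
$$|\nabla(\varphi\rho)_F|\le\Big(\Big(\frac Na|\varphi|+\frac1\varepsilon|\nabla\varphi|\Big)\rho\Big)_F,\qquad N=Ad.\tag{B.7}$$
The lemma follows by applying this to $\zeta_j\varphi$ with $a=2^{j-2}$ and summing.

By splitting into positive and negative parts, assume $\varphi\ge0$. The function $m=(\varphi\rho)_F$ is Lipschitz. For almost every $z\in F$, it is differentiable at $z$, and $\varphi$ is differentiable almost everywhere on the fiber over $z$. Fix such a $z$ and let $U=\{x\in\Omega:P_Fx=z,\ \varphi(x)>0\}$. If $U$ is empty, then $z$ minimizes $m$ and $\nabla m(z)=0$.

Otherwise, let $x\in U$. For each unit $\xi\in F$, there is $p\in\overline\Omega$ with $\xi\cdot(p-x)\ge a+\varepsilon|p-x|$. Moving $p$ towards $x$, we obtain $\xi\cdot(p-x)=a$ and $|p-x|\le a/\varepsilon$. Comparing support functions shows that
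$$P_F\big((\overline\Omega-x)\cap\overline B_{a/\varepsilon}\big)\supset F\cap\overline B_a.$$

Fix a unit $e\in F$, and let $p(x)$ be the nearest point to $x$ in the convex set $\{p\in\overline\Omega:P_Fp=z+ae\}$. By the inclusion, $|p(x)-x|\le a/\varepsilon$ on $U$. Nearest-point maps are monotone, so $T_t(x)=(1-t)x+tp(x)$ satisfies $|T_t(x)-T_t(x')|\ge(1-t)|x-x'|$. The map $T_t$ sends $U$ into the fiber over $z+tae$. Together with (B.2), this gives
$$m(z+tae)\ge(1-t)^{d-n}\int_U(\varphi\rho)\circ T_t\ge(1-t)^N\int_U(\varphi\circ T_t)\,\rho.$$
Equality holds at $t=0$. Taking right derivatives,
$$a\,e\cdot\nabla m(z)\ge-Nm(z)-\frac a\varepsilon\int_U|\nabla\varphi|\rho.$$
Since $e$ is arbitrary, (B.7) follows. ∎

### B.4 Proof of Proposition B.1 and Theorem 2.2

We prove (B.3) by testing a gradient against vector fields. Kook & Vempala (2026) use a dual argument of this type for hit-and-run.

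Draw $F$ first, and then draw $E$ uniformly inside $F$. Normalize $\mathbb E\|h^E\|_2^2=1$, and define
$$\gamma^F=\min\{1,(2\delta_F/\delta-1)_+\},\qquad\Phi=\mathbb E[\gamma^Fh^E].$$
The cutoff $\gamma^F$ vanishes on $\{\delta_F<\delta/2\}$, equals $1$ on $\{\delta_F\ge\delta\}$, and satisfies $|\nabla\gamma^F|\le8/\delta$. In particular, $\Phi$ is Lipschitz. By (B.5) and the Cauchy–Schwarz inequality,
$$\|\mathbb Eh^E-\Phi\|_2^2\le1/d.$$
It remains to bound $\operatorname{Var}_\nu\Phi$.

For a Lipschitz vector field $v$,
$$\int\nabla\Phi\cdot v\,d\nu=\mathbb E\int h^E\,\nabla\gamma^F\cdot v\,d\nu+\mathbb E\int\gamma^F\,\nabla h^E\cdot v\,d\nu.$$
The first term is at most $8\|v/\delta\|_2$.

For the second term, condition on $F$ and put $J=(\gamma^F\rho\,P_Fv)_F$. This is a compactly supported Lipschitz field on $F$ that does not depend on $E$. Let $M_E=P_E-\frac knI_F$. Since $\nabla h^E$ takes values in $E$,
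$$\Big(1-\frac kn\Big)\int\gamma^F\,\nabla h^E\cdot v\,d\nu=\int_F\nabla h^E\cdot M_EJ\,dz=-\int_Fh^E\operatorname{tr}(M_E\nabla J)\,dz.$$
Put $H^F=(\mathbb E[(h^E)^2\mid F])^{1/2}$. This is a function of $P_Fx$, and $\mathbb E\|H^F\|_2^2=1$. By Lemma A.2(2), the conditional expectation of the right side is at most
$$\frac{\sqrt{2k}}n\int_FH^F|\nabla J|\,dz.$$
Apply Lemma B.4 to each component of $J$. Minkowski's inequality gives
$$|\nabla J|\le C\big((d|v|/\delta+|\nabla v|)\rho\big)_F.$$
Averaging over $F$, and then applying Lemma B.3 to each component of $v$, we obtain
$$\int\nabla\Phi\cdot v\,d\nu\le C\sqrt k\,\|v/\delta\|_2+C\frac{\sqrt k}d\|\nabla v\|_2\le C\sqrt{\frac kd}\,\big(\|v\|_2+\|\nabla v\|_2\big).\tag{B.8}$$

Let $m=\int\nabla\Phi\,d\nu$. Constant fields in (B.8) give $|m|^2\le Ck/d$, so $\operatorname{Var}_\nu(m\cdot x)\le Ck/d$. With $\bar v=\int v\,d\nu$, the estimate (B.8) and the KLS inequality give
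$$\int(\nabla\Phi-m)\cdot v\,d\nu=\int\nabla\Phi\cdot(v-\bar v)\,d\nu\le C\sqrt{k/d}\,\|\nabla v\|_2.$$
By Lemma A.1(3), $\operatorname{Var}_\nu(\Phi-m\cdot x)\le Ck/d$. This proves (B.3). ∎

### B.5 Proof of Theorem 2.4

**Proof of $2\Rightarrow3$.** Constants may depend on $A_2$, and we may assume that $d$ is large. Let $\Omega$ be the interior of the body and $\rho$ its uniform density.

*Step 1: A first projection.* For $p\in\Omega$, the uniform measure on $(\Omega+p)/2$ has mean $p/2$ and relative entropy $d\log2$. The transport inequality therefore gives $\Omega\subset B_R$ with $R=C\sqrt d$. By Lemma A.1(2), $|B_R|\le C^d|\Omega|$.

Lemma B.2 now provides $\ell=c\sqrt d\le R$ such that, for $X\sim\nu$ and an independent uniform $F$ of any dimension $n\le d/4$,
$$\mathbb P\big(\operatorname{dist}(P_FX,\partial P_F\Omega)\le4\ell\big)\le e^{-d}.$$
Take $n=\lfloor\ell^2d/(4R^2)\rfloor\ge cd$, and assume $k\le n/2$, as we may. Lemma A.2(1) gives $\mathbb P(|P_Fx|\ge\ell)\le Ce^{-cd}$ for every $x\in\Omega$. By Markov's inequality, outside an event of probability $Ce^{-cd}$,
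$$P_F\Omega\supset B_{3\ell},\qquad\nu_F(B_\ell)\ge0.9,$$
where balls are now taken in $F$. On the exceptional event we use data processing. Fix any other $F$, and let $E$ be uniform inside $F$.

*Step 2: A reference measure without boundary.* By Brunn's principle, $\rho_F^{1/(d-n)}$ is concave on $B_{3\ell}$. Hence $W=-\log\rho_F$ is $(d/\ell)$-Lipschitz on $B_{2\ell}$. Put
$$q(z)=W(0)+8d\,(|z|^2/\ell^2-2),\qquad w=(W-q)_+\mathbf 1_{B_{2\ell}},\qquad V'=q+w.$$
The function $w$ vanishes outside $B_{3\ell/2}$, is $C\sqrt d$-Lipschitz, and is at most $18d$. The function $V'$ is convex, equals $W$ on $B_\ell$, and is at least $W$ on $B_{2\ell}$.

For every affine subspace $\mathcal A\subset F$ meeting $\overline B_\ell$,
$$\int_{\mathcal A\setminus B_t}e^{-V'}\le e^{-dt^2/\ell^2}\int_{\mathcal A}\rho_F,\qquad t\ge2\ell.\tag{B.9}$$
Indeed, let $j=\dim\mathcal A$. Outside $B_{2\ell}$, we have $V'\ge W(0)+4d|z|^2/\ell^2$, so the left side is at most $e^{-W(0)-2dt^2/\ell^2}(\pi\ell^2/2d)^{j/2}$. Integration over a cube of side $2\ell/\sqrt d$ gives $\int_{\mathcal A}\rho_F\ge e^{-W(0)-2d}(4\ell^2/d)^{j/2}$.

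Let $\nu'=Z^{-1}e^{-V'}dz$, where $Z\in[0.9,1.1]$ by (B.9). If $\nu'(S)\ge\frac12$, then $\nu_F(S\cap B_\ell)\ge0.35$. Concentration for $\nu$ then gives $\nu_F(\operatorname{dist}(\cdot,S)\ge t)\le Ce^{-ct^2}$. Points outside $B_{2\ell}$ at distance at least $t$ from $S$ have norm at least $\max\{2\ell,t-\ell\}\ge2t/3$. So (B.9) gives $\nu'(\operatorname{dist}(\cdot,S)\ge t)\le Ce^{-ct^2}$. By Lemma A.1(6), $W_2^2(\cdot,\nu')\le C\,\mathrm{KL}(\cdot\|\nu')$.

*Step 3: Contraction for $\nu'$.* We claim that if a probability measure $\mu'$ agrees with $\nu'$ outside $B_\ell$, then
$$\mathbb E\,\mathrm{KL}(\mu'_E\|\nu'_E)\le C\frac kd\,\mathcal K,\qquad\mathcal K=\mathrm{KL}(\mu'\|\nu').\tag{B.10}$$
By approximation and lower semicontinuity, assume that $d\mu'/d\nu'$ is smooth and positive. Let $T(z)=z+v(z)$ be the Brenier map from $\nu'$ to $\mu'$.

First, $|T(z)|\le C(|z|+\sqrt d)$. To see this, put $\theta=T(z)/|T(z)|$. Monotonicity gives $|T|\ge|T(z)|/3$ on $B(z+2\ell\theta,\ell)$. This ball has $\nu'$-measure at least $e^{-C(d+|z|^2)}$, while the tails of $\mu'$ are bounded by (B.9).

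This growth bound and $\operatorname{div}T\ge0$ justify the integration by parts in the following calculation of Cordero-Erausquin (2002):
$$\mathcal K=\int\big(V'\circ T-V'-\log\det\nabla T\big)\,d\nu'\ge\int\big(\operatorname{div}v-\log\det\nabla T\big)\,d\nu'.$$
Applying $\lambda-1-\log\lambda\ge c\min\{|\lambda-1|,|\lambda-1|^2\}$ to the eigenvalues of $\nabla T$, and using Step 2, we get
$$\int\big(|v|^2+\min\{\|\nabla v\|,\|\nabla v\|^2\}\big)\,d\nu'\le C\mathcal K.\tag{B.11}$$

As in Ascolani et al. (2024), we move only some of the coordinates. The map $S(z)=z+P_Ev(z)$ is injective, since it is strictly monotone on each translate of $E$. It satisfies $P_ES=P_ET$, so data processing gives
$$\mathrm{KL}(\mu'_E\|\nu'_E)\le\int\big(V'\circ S-V'-\log\det\nabla S\big)\,d\nu'.$$
The determinant of $\nabla S$ is that of the compression of $\nabla T$ to $E$. Jensen's inequality in an eigenbasis of this compression gives $\log\det\nabla S\ge\operatorname{tr}(P_E\log\nabla T)$. The right side has mean $\frac kn\log\det\nabla T$.

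By Lemma A.2(1),
$$S(z)=\beta T(z)+(1-\beta)\big(z+\sqrt{\beta/(1-\beta)}\,|v|\,\omega\big).$$
We can realize $\omega$ as $\mathbb E[G\mid\omega]/a_n$, where $G$ is standard Gaussian in $F$ and $a_n\ge c\sqrt n$ is the mean norm of an $(n-1)$-dimensional standard Gaussian. Put
$$\psi(z,\sigma)=\mathbb EV'(z+\sqrt\sigma G)-V'(z),\qquad\lambda_\beta=\frac{\beta}{(1-\beta)a_n^2}.$$
Convexity of $V'$ now gives
$$\mathbb E\,\mathrm{KL}(\mu'_E\|\nu'_E)\le\frac kn\mathcal K+\mathbb E\Big[(1-\beta)\int\psi(z,\lambda_\beta|v|^2)\,d\nu'\Big].$$
Since $\mathbb E[(1-\beta)\lambda_\beta]\le Ck/d^2$, it suffices to show that $\int\psi(z,\sigma(z))\,d\nu'\le C\lambda d\,\mathcal K$ for $\sigma=\lambda|v|^2$ and any $\lambda>0$.

Write $w_t(z)=\mathbb Ew(z+\sqrt tG)$. The quadratic $q$ contributes at most $Cd\sigma$ to $\psi$. For $|z|\ge2\ell$, we also have
$$w_\sigma(z)-w(z)\le18d\,\mathbb P(\sqrt\sigma|G|\ge\ell/2)\le Cd\sigma.$$
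Both contributions are controlled by (B.11).

For the remaining part, let $\zeta$ be a $(1/\ell)$-Lipschitz cutoff that equals $1$ on $B_{2\ell}$ and vanishes outside $B_{3\ell}$. The field $b(z)=\frac12\int_0^{\sigma(z)}\nabla w_t(z)\,dt$ is locally Lipschitz, because $\|\nabla^2w_t\|=O(t^{-1/2})$. It satisfies $|b|\le C\sqrt d\,\sigma$ and, by the heat equation,
$$w_{\sigma(z)}(z)-w(z)\le\operatorname{div}b(z)+C\sqrt d\,|\nabla\sigma(z)|.$$
On $B_{3\ell}$, both $|\nabla V'|$ and $|v|$ are at most $C\sqrt d$. Integration by parts and (B.11) give
$$\int\zeta\,(w_\sigma-w)\,d\nu'\le C\lambda\int_{B_{3\ell}}\big(d|v|^2+\sqrt d\,|v|\,\|\nabla v\|\big)\,d\nu'\le C\lambda d\,\mathcal K.$$
This proves (B.10).

*Step 4: Returning to $\nu$.* The even convex function $\Psi(t)=(1+|t|)\log(1+|t|)-|t|$ satisfies $\Psi(2t)\le4\Psi(t)$, and hence $\Psi(t+t')\le2\Psi(t)+2\Psi(t')$. Also,
$$\Psi(t)\le(1+t)\log(1+t)-t\le3\Psi(t),\qquad t\ge-1.$$

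Let $\mu=(1+g)\nu$ and $u=\Pi_Fg$. Let $\bar u$ be the $\nu_F$-average of $u$ on $B_\ell$, and write $u=u_1+u_2$ with $u_1=(u-\bar u)\mathbf 1_{B_\ell}$. Since $|\bar u|\le2\int_{B_\ell^c}|u|\,d\nu_F$, Jensen's inequality gives
$$\int\Psi(u_2)\,d\nu_F\le5\int\Psi(g)\mathbf 1_{\{|P_Fx|\ge\ell\}}\,d\nu.$$
By Step 1, the right side has mean at most $Ce^{-cd}\,\mathrm{KL}(\mu\|\nu)$ over $F$. By Jensen's inequality again, the same bound applies to $\Pi_Eu_2$.

Since $u\ge-1$ and $\bar u\le\frac19$, the measure $\mu'=(1+u_1/2)\nu'$ is a probability measure, and $\mathrm{KL}(\mu'\|\nu')\le C\,\mathrm{KL}(\mu\|\nu)$. The function $m=(u_1\rho_F)_E=(u_1e^{-V'})_E$ is supported in $\overline B_\ell$, where $(e^{-V'})_E\le2\rho_E$ by (B.9). As $a\mapsto a\Psi(m/a)$ is nonincreasing,
$$\int\Psi(\Pi_Eu_1)\,d\nu=\int_E\rho_E\,\Psi(m/\rho_E)\le8Z\,\mathrm{KL}(\mu'_E\|\nu'_E).$$
Applying (B.10) and adding the two parts proves statement 3.

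**Proof of $4\Rightarrow1$.** We may assume $A_4\ge1$. Let $\mu$ have mean $m$ and $\mathcal K=\mathrm{KL}(\mu\|\nu)\le d$. The variational formula for KL and Lemma A.1(5) give $\mathrm{KL}(\mu_s\|\nu_s)\ge t|s\cdot m|-Ct^2$ for $0\le t\le c$. Averaging over $s$ with $t=c\sqrt{\mathcal K/d}$ yields $|m|\le CA_4\sqrt{\mathcal K}$.

For the uniform measure on $(\Omega+p)/2$, this gives
$$|p|\le CA_4\sqrt d\qquad\text{for all }p\in\Omega.\tag{B.12}$$
Now let $\mu=\nu(\cdot\mid s\cdot x\ge t)$, so that $\mathcal K=-\log\nu(s\cdot x\ge t)$. Then $t\le CA_4\sqrt{\mathcal K}$, by the bound on $|m|$ if $\mathcal K\le d$ and by (B.12) otherwise. This is statement 1. ∎

### B.6 Proof of Theorem 3.1

Center $\nu$ and normalize $\|\Sigma\|=1$.

**Lower bound.** Let $g(x)=e\cdot x$, where $e$ is a top unit eigenvector of $\Sigma$. Testing against $P_Ee\cdot x$, and using the Cauchy–Schwarz inequality and Lemma A.2(1), we get
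$$\mathbb E\|\Pi_Eg\|_2^2\ge\mathbb E\frac{|P_Ee|^4}{\langle\Sigma P_Ee,P_Ee\rangle}\ge\frac{(k/d)^2}{3k^2/d^2+kr/d^2}=\frac k{3k+r}.\tag{B.13}$$

**Upper bound.** Let $g\in L^2(\nu)$ have mean zero, and put $n=\lfloor cr\rfloor$. We may assume that $r$ is large and $k\le n$. Draw $F$ uniformly of dimension $n$, and $E$ uniformly inside $F$.

By Lemma A.2(3), outside an event of probability $Ce^{-cr}$, a dilate of $\nu_F$ has covariance between $\frac14I$ and $4I$. The exceptional event contributes at most $Ce^{-cr}\|g\|_2^2\le(C/r)\|g\|_2^2$.

For any other $F$, let $W=-\log\rho_F$, and let $\Omega$ be the interior of $\{W\le\inf W+4n\}$. Lemma A.1(5) gives $\nu_F(\Omega^c)\le e^{-n}$. The measure $\nu_F(\cdot\mid\Omega)$ is $5n$-regular. By the moment bounds in Lemma A.1(5), its dilate has covariance between $\frac18I$ and $8I$.

Write $u=\Pi_Fg=u_1+u_2$, where $u_1=(u-\bar u)\mathbf 1_\Omega$ and $\bar u$ is the $\nu_F$-average of $u$ on $\Omega$. Proposition B.1 gives
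$$\mathbb E\big[\|\Pi_Eu_1\|_2^2\mid F\big]\le\mathbb E\Big[\int_E\frac{(u_1\rho_F)_E^2}{(\mathbf 1_\Omega\rho_F)_E}\,\Big|\,F\Big]\le C\frac kn\|g\|_2^2.\tag{B.14}$$
Since $|\bar u|\le2\|u\mathbf 1_{\Omega^c}\|_1$, Hölder's inequality gives
$$\|u_2\|_2\le3e^{-n/4}\|g\|_4,\qquad\|u_2\|_1\le3e^{-n/2}\|g\|_2.\tag{B.15}$$
The theorem follows from (B.14) and the first bound in (B.15). ∎

### B.7 Proof of Theorem 3.2

Let $U_K$ be uniform on $\{0,\dots,K\}$, and define $\mathcal B_s:L^2(\nu_s)\to L^2(U_K)$ by
$$(\mathcal B_s\varphi)(j)=(K+1)\int(b_{j,K}\circ R_{\nu_s})\,\varphi\,d\nu_s.$$
This is conditional expectation given the rank, so $\|\mathcal B_s\varphi\|\le\|\varphi\|_2$. Since $\sum_jb_{j,K}=1$, we also have $\|\mathcal B_s\varphi\|^2\le(K+1)\|\varphi\|_1^2$. For $\mu=(1+g)\nu$, with $\Pi_s=\Pi_{\mathbb Rs}$,
$$\mathbf D^{(K)}_{\chi^2,\nu}(\mu)=\mathbb E\|\mathcal B_s\Pi_sg\|^2.$$

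**Upper bound.** Use the decomposition of Appendix B.6 with $k=1$. Apply the $L^2$ bound on $\mathcal B_s$ to $u_1$ and the $L^1$ bound to $u_2$. By (B.14) and (B.15),
$$\mathbf D^{(K)}_{\chi^2,\nu}(\mu)\le C\big(r^{-1}+(K+1)e^{-c_1r}\big)\|g\|_2^2$$
for a universal $c_1>0$. The bracket is at most $C/r$ when $K\le e^{c_1r/2}$.

**Lower bound.** As in (B.1), we may test with the linear function $g$ of (B.13). Let $y_s$ be the function $s\cdot x$, normalized to variance one. The calculation (B.13) gives $\mathbb E\langle g,y_s\rangle^2\ge1/(4r)$. Since $\|g\|_4\le C$, Appendix B.6 gives $\mathbb E\|\Pi_sg\|_2^2\le C/r$.

In quantile coordinates, $\mathcal B_s^*\mathcal B_s$ is the Bernstein–Durrmeyer operator. These operators are contractions that converge strongly to the identity on $L^2(0,1)$ as $K\to\infty$ (Derriennic, 1981). Quantile functions of isotropic log-concave laws on the line are monotone and bounded in $L^4$, so they form a relatively compact subset of $L^2(0,1)$. Consequently,
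$$\|\mathcal B_s^*\mathcal B_sy_s-y_s\|_2\le\epsilon_K$$
for a universal sequence $\epsilon_K\to0$. It follows that
$$\|\mathcal B_s\Pi_sg\|\ge|\langle\mathcal B_s\Pi_sg,\mathcal B_sy_s\rangle|\ge|\langle g,y_s\rangle|-\epsilon_K\|\Pi_sg\|_2.$$
Taking $L^2$ norms in $s$ gives
$$\big(\mathbb E\|\mathcal B_s\Pi_sg\|^2\big)^{1/2}\ge\big(\tfrac12-C\epsilon_K\big)\,r^{-1/2},$$
which proves the claim for all $K\ge K_0$. ∎
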